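# Termination with Inexact Gradient Oracles in Smooth Optimization: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for methods with inexact gradients usually count the iterations until some iterate has a small true gradient. We study the cost of *returning* such a point. For an oracle satisfying $\|g-\nabla\phi\|^2\le\epsilon_g^2+\kappa_g^2\|\nabla\phi\|^2$, gradient descent passes through an $\epsilon$-stationary point whenever $\epsilon>\epsilon_g/\sqrt{1-\kappa_g^2}$. We show that returning one is governed by a second, sharp threshold, $2\epsilon_g/(1-\kappa_g^2)$. Above it, a simple termination test suffices. Between the two thresholds, the deterministic complexity for smooth *strongly convex* functions of $n$ variables with condition number $Q$ is $Q^{\Theta(n)}$.

Randomization removes the dependence on $n$, but failure probability $\delta$ still requires $Q^{\Omega(\min\{n,\log(1/\delta)\})}$ oracle calls. Without convexity, the probability of success between the thresholds stays below one at any cost. We determine its optimal value exactly and approach it with a gradient method.

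## 1 Introduction

With exact gradients, reaching an approximately stationary point and recognizing it are the same task. With inexact gradients they are different, because the quantity that measures success cannot be observed.

Berahas, Cao and Scheinberg [3] organize a large part of the literature around a first-order oracle with absolute error $\epsilon_g$ and relative error $\kappa_g<1$. They measure complexity by the first iteration at which $\|\nabla\phi(x_k)\|\le\epsilon$. They also give a computable termination test and observe that its guarantee is weaker. We show that part of this loss is unavoidable, and we determine how much. Two accuracy levels appear throughout:
$$
\epsilon_-=\frac{\epsilon_g}{\sqrt{1-\kappa_g^2}},\qquad \epsilon_+=\frac{2\epsilon_g}{1-\kappa_g^2}.
$$
Their ratio is $2$ for purely absolute errors and grows without bound as $\kappa_g\to1$.

**What do we ask?** The paper answers three questions.

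1. What is the best accuracy that an efficient algorithm can guarantee at the point it returns?
2. Does strong convexity improve this accuracy?
3. What changes if the algorithm may fail with some probability?

**What was known?** For every $\epsilon>\epsilon_-$, fixed step gradient descent visits an $\epsilon$-stationary point within
$$
\left\lceil\frac{2L_1\Delta}{(1-\kappa_g^2)\epsilon^2-\epsilon_g^2}\right\rceil \tag{1.1}
$$
iterations, where $L_1$ is the smoothness constant and $\Delta$ is the initial gap [3, Section 3.7]. The termination test in that section guarantees accuracy arbitrarily close to $3\epsilon_g$ when $\kappa_g=0$, and of order $\epsilon_g(1-\kappa_g^2)^{-3/2}$ as $\kappa_g\to1$. Related tests for absolute errors are analyzed in [15]. Guarantees in expectation appear in [1], and corresponding lower bounds, with the accuracy specified up to constant factors, appear in [14]. These results do not separate visiting a point from returning it.

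**Scope limitation.** Our results concern the worst case over all oracles of the stated type, and particular oracle constructions may be easier. We do not treat the endpoints $\epsilon=\epsilon_\pm$. The lower bound for strongly convex functions requires the condition number to exceed a large constant. Our dimension-free randomized bound is of tower type and is far from the corresponding lower bound.

**Organization and key results.** Section 2 states the assumptions and the properties of the oracle.

Section 3 treats general smooth functions. For $\epsilon>\epsilon_+$, an elementary termination test works (Proposition 3.1). For $\epsilon_-<\epsilon<\epsilon_+$, we find the optimal probability of success (Theorems 3.2 and 3.3).

Section 4 treats strongly convex functions and contains the main result. For every fixed $\epsilon\in(\epsilon_-,\epsilon_+)$, gradient descent produces a list of $\mathcal O(Q)$ points containing an $\epsilon$-stationary one, while returning a single such point deterministically takes $Q^{\Theta(n)}$ calls (Theorems 4.4 and 4.5). Randomized algorithms achieve any fixed confidence with a number of calls independent of $n$ (Theorem 4.7). Appendix A collects the results in a table.

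## 2 Assumptions

We consider $\phi:\mathbb R^n\to\mathbb R$ and the starting point $x_0=0$. The first assumption is always in force, and the others are invoked by name.

**Assumption 2.1 (Smoothness).** The gradient of $\phi$ is $L_1$-Lipschitz continuous.

**Assumption 2.2 (Bounded initial gap).** $\phi(0)-\inf\phi\le\Delta$.

**Assumption 2.3 (Strong convexity).** The function $\phi$ is $\mu$-strongly convex. We write $Q=L_1/\mu$.

**Assumption 2.4 (Warm start).** $\|\nabla\phi(0)\|\le2\epsilon_+$.

Assumption 2.4 isolates the difficult part of the problem. Proposition 3.1 provides such a starting point efficiently. The following oracle is taken from [3].

**Oracle D-1.** Given $x$, the oracle returns $g(x)$ with
$$
\|g(x)-\nabla\phi(x)\|^2\le\epsilon_g^2+\kappa_g^2\|\nabla\phi(x)\|^2, \tag{2.1}
$$
where $\epsilon_g>0$ and $0\le\kappa_g<1$.

**Notation and conventions.** A pair $(\phi,g)$ is *admissible* if (2.1) holds everywhere. An algorithm knows all the constants above, calls $g$ adaptively at arbitrary points, may perform unlimited computation, and returns one point $\hat x$. It *succeeds* if $\|\nabla\phi(\hat x)\|\le\epsilon$. Its number of calls and its failure probability are taken in the worst case over admissible pairs. We write $B(x,R)$ for a closed Euclidean ball and set $\gamma=\sqrt{1-\kappa_g^2}$. Auxiliary symbols are local to their subsections.

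**Properties of the oracle.** Let $u=\nabla\phi(x)$, $g=g(x)$ and $v=\|g\|$. Condition (2.1) is equivalent to
$$
\gamma^2\|u\|^2+v^2-\epsilon_g^2\le2u^Tg. \tag{2.2}
$$
Completing the square shows that $u$ ranges over the ball with center $g/\gamma^2$ and radius $s(v)/\gamma^2$, where $s(v)=\sqrt{\gamma^2\epsilon_g^2+\kappa_g^2v^2}$. Hence
$$
\|u\|\le U(v):=\frac{v+s(v)}{\gamma^2},\qquad u^Tg\ge v\,\ell(v),\quad \ell(v):=\frac{v-s(v)}{\gamma^2}. \tag{2.3}
$$
The functions $U$, $\ell$ and $\ell/U$ are increasing, with $U(0)=\epsilon_-$, $U(\epsilon_g)=\epsilon_+$ and $\ell(\epsilon_g)=0$. For $\epsilon>\epsilon_-$, the solution of $U(v)=\epsilon$ is
$$
v_\epsilon=\epsilon-\sqrt{\epsilon_g^2+\kappa_g^2\epsilon^2}>0. \tag{2.4}
$$
Thus $\|g(x)\|\le v_\epsilon$ certifies that $x$ is $\epsilon$-stationary.

A standard two-function argument rules out $\epsilon<\epsilon_-$. The gradients $u_\pm$ of $\frac\mu2\|x\|^2\pm\epsilon_-e_1^Tx$ are everywhere at distance $2\epsilon_-$. So $\|u_+\|+\|u_-\|\ge2\epsilon_-$, and by convexity the two error radii in (2.1) sum to at least $2\sqrt{\epsilon_g^2+\kappa_g^2\epsilon_-^2}=2\epsilon_-$. One oracle is therefore admissible for both functions, and no point is $\epsilon$-stationary for both.

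## 3 General Smooth Functions

Both upper bounds of this section use the following method, with different step length rules.

> **Algorithm 1: Inexact gradient method with a termination test**
>
> **Inputs:** $\epsilon>\epsilon_-$, step length rule $t(\cdot)$, budget $K$.
>
> 1. For $k=0,\dots,K-1$:
>    - Compute $g_k=g(x_k)$ and $v_k=\|g_k\|$.
>    - If $v_k\le v_\epsilon$, return $x_k$.
>    - Otherwise set $x_{k+1}=x_k-t(v_k)\,g_k/v_k$.
> 2. Return one of $x_0,\dots,x_{K-1}$ uniformly at random.

### 3.1 Analysis above the threshold

The first result is an elementary refinement of the tests in [3, 15].

**Proposition 3.1.** *Suppose Assumption 2.2 holds and $\epsilon>\epsilon_+$. Let $\omega=\ell(v_\epsilon)/\epsilon\in(0,1)$, $t(v)=\ell(v)/L_1$ and $K=\infty$. Then Algorithm 1 returns an $\epsilon$-stationary point after at most $2L_1\Delta/(\omega\epsilon)^2$ steps. Under Assumption 2.3, the number of steps is also at most*
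$$
1+\frac{Q}{\omega^2}\log\max\left\{1,\frac{2L_1\Delta}{\omega^2\epsilon^2}\right\}.
$$

*Proof.* If a step is taken, then $v_k>v_\epsilon$, so $\ell(v_k)\ge\omega U(v_k)$. By smoothness and (2.3),
$$
\phi(x_k)-\phi(x_{k+1})\ge\frac{\ell(v_k)^2}{2L_1}\ge\frac{\omega^2}{2L_1}\max\{\epsilon,\|\nabla\phi(x_k)\|\}^2.
$$
Summation gives the first bound. Under strong convexity, each step multiplies the optimality gap by at most $1-\omega^2/Q$. A step is possible only while the gap is at least $\omega^2\epsilon^2/(2L_1)$, which gives the second bound. ∎

### 3.2 The optimal probability of success below the threshold

Let $\epsilon_-<\epsilon<\epsilon_+$, so that $0<v_\epsilon<\epsilon_g$. Define
$$
A=\gamma^2\epsilon^2-\epsilon_g^2,\qquad b(v)=\frac{A+v^2}{2v},\qquad
\theta=\max_{v_\epsilon\le v\le\epsilon_g}\frac{-\ell(v)}{b(v)},\qquad p(\epsilon)=\frac1{1+\theta}.
$$
Here $A>0$ and $0<p(\epsilon)<1$. By (2.2), the slope of $\phi$ along $g$ exceeds $b(v)$ at a point that is not $\epsilon$-stationary. At other points it can be as low as $\ell(v)$. The step rule below balances the two cases.

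**Theorem 3.2.** *Suppose Assumption 2.2 holds. Let $t(v)=\alpha/b(v)$ with $\alpha=\sqrt{2A\Delta/(L_1K)}$. Then Algorithm 1 succeeds with probability at least*
$$
p(\epsilon)\left(1-\sqrt{\frac{2L_1\Delta}{AK}}\right).
$$

*Proof.* If the test is met, the algorithm succeeds. Otherwise let $d_k=\nabla\phi(x_k)^Tg_k/v_k$. Since $b(v)\ge\sqrt A$,
$$
\phi(x_{k+1})\le\phi(x_k)-\alpha\frac{d_k}{b(v_k)}+\frac{L_1\alpha^2}{2A}.
$$
The ratio $d_k/b(v_k)$ is always at least $-\theta$. It is at least $1$ when $x_k$ is not $\epsilon$-stationary. If $\beta$ is the fraction of $\epsilon$-stationary iterates, summation gives
$$
1-\beta-\theta\beta\le\frac{\Delta}{\alpha K}+\frac{L_1\alpha}{2A}=\sqrt{\frac{2L_1\Delta}{AK}}.
$$
Solving for $\beta$ proves the claim. ∎

We now show that no algorithm improves on $p(\epsilon)$. The example is a second-order laminate, a standard construction in the calculus of variations [12].

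**Theorem 3.3.** *For every $p'\in(p(\epsilon),1]$ there is a constant $C$, depending only on $p'$, $\epsilon/\epsilon_g$ and $\kappa_g$, with the following property. If $n\ge2$ and $L_1\Delta\ge C\epsilon_g^2$, then every algorithm, regardless of its number of calls, succeeds with probability less than $p'$ on some admissible pair satisfying Assumption 2.2.*

*Proof.* We use only the first two coordinates. Choose $v\in(v_\epsilon,\epsilon_g)$ with $b(v)/(b(v)-\ell(v))<p'$, and let $g\equiv ve_1$.

The gradients allowed by (2.2) form a disc $D$ that meets the first axis in $[\ell(v),U(v)]$. A point of norm $\epsilon$ is interior to $D$ exactly when its first coordinate exceeds $b(v)$. Since $\epsilon e_1$ is interior, $b(v)<\epsilon$. We can therefore choose $a$ slightly below $-\ell(v)$, $b'$ slightly above $b(v)$, and $w>0$, such that $(-a,0)$ and $(b',\pm w)$ are interior to $D$ and
$$
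b'^2+w^2>\epsilon^2,\qquad \frac{a}{a+b'}>1-p'.
$$

Take smooth $1$-periodic functions $\chi$ and $\sigma$, where $0\le\chi\le1$, the mean of $\chi$ is $a/(a+b')$, and $|\sigma'|\le1$. They can be chosen so that the measures of $\{\chi=1\}$ and $\{|\sigma'|=1\}$ in one period have product greater than $1-p'$. For a positive integer $N$, define the periodic function
$$
\Psi(x)=\int_0^{x_1}\big((a+b')\chi(s)-a\big)\,ds+\frac wN\chi(x_1)\sigma(Nx_2).
$$
Its gradient is
$$
\nabla\Psi=(1-\chi)(-a,0)+\chi\,(b',w\sigma')+\frac wN(\chi'\sigma,0).
$$
For large $N$ this lies in $D$. It equals $(b',\pm w)$ on a part of the unit square of measure greater than $1-p'$.

Let $\phi_z(x)=\lambda\Psi(x/\lambda+z)$, where $\lambda=\operatorname{Lip}(\nabla\Psi)/L_1$ and $z$ is uniform on the unit square. Each $(\phi_z,g)$ is admissible, and $\phi_z$ is $L_1$-smooth with oscillation at most $C\epsilon_g^2/L_1$. The returned point is independent of $z$. Its probability of failure, averaged over $z$, therefore exceeds $1-p'$. ∎

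**Discussion.** Taking $p'=1$ shows that no deterministic algorithm works below $\epsilon_+$.

When $\kappa_g=0$, the probability has a simple form. With $\epsilon_g=1$, we maximize $2v(1-v)/(A+v^2)$ over $[\epsilon-1,1]$. The unconstrained maximizer is $\epsilon\sqrt A-A$, which is feasible exactly when $\epsilon\le\sqrt2$. Consequently,
$$
p(\epsilon)=\begin{cases}\sqrt{1-\epsilon_g^2/\epsilon^2},&\epsilon_g<\epsilon\le\sqrt2\,\epsilon_g,\\[2pt] \epsilon/(2\epsilon_g),&\sqrt2\,\epsilon_g\le\epsilon<2\epsilon_g.\end{cases}
$$
By comparison, Markov's inequality applied to the mean-square bounds in [1, 3] gives $1-\epsilon_g^2/\epsilon^2$.

## 4 Strongly Convex Functions

The example in Theorem 3.3 uses an oracle that never points toward any particular region. Strong convexity excludes this, and one might expect the threshold $\epsilon_+$ to disappear. We show that it survives as a computational threshold.

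Let $\mathcal F$ be the class of functions satisfying Assumptions 2.1, 2.3 and 2.4. On this class we may take $\Delta=2\epsilon_+^2/\mu$, so (1.1) is $\mathcal O(Q)$ for fixed $\epsilon/\epsilon_g$ and $\kappa_g$.

### 4.1 A vector field with a hidden zero

We consider maps $F:\mathbb R^m\to\mathbb R^m$ such that
$$
F\text{ is }\Lambda\text{-Lipschitz},\qquad\|F\|\le1,\qquad y^TF(y)\ge0\ \text{ when }\|y\|\ge1. \tag{4.1}
$$
Such a map has a zero by Brouwer's theorem. The next lemma is a variant of known lower bounds for finding it [2, 5, 7, 13]. We prove it because we need an explicit dependence on $\Lambda$ in the Euclidean norm. The proof combines the hidden path of [7] with the shift along a curve used in [10].

**Lemma 4.1.** *There is an absolute constant $\Lambda_0$ such that, for all $m\ge10$ and $\Lambda\ge\Lambda_0$, some distribution over maps satisfying (4.1) has the following property. Any algorithm making at most $\Lambda^{m/50}$ evaluations of $F$ sees only unit vectors with probability at least $1/2$.*

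*Proof.* Set $\sigma=\Lambda^{-1/5}$, $\rho=\sigma^2/48$, $q=\lfloor\sigma^{-m/10}\rfloor$ and $N=2q$.

*The path.* Draw $z_1,\dots,z_N$ independently and uniformly from the unit ball, and let
$$
\Gamma(t)=\sum_{i=1}^N(1-|t-i|)_+\,z_i,\qquad t\in\mathbb R.
$$
This curve is $2$-Lipschitz, lies in the unit ball, and equals $0$ for $t\le0$. Call $c\in\mathbb R^N$ sparse if it has at most four nonzero entries. For sparse $c$ with $\|c\|_1=1$, some entry has magnitude at least $1/4$. Thus, for each fixed $y$,
$$
\mathbb P\Big[\big\|\textstyle\sum_ic_iz_i-y\big\|\le3\sigma\Big]\le(12\sigma)^m. \tag{4.2}
$$
Let $\mathcal E$ be the event that $\|\sum_ic_iz_i\|\ge2\sigma\|c\|_1$ for all sparse $c$. Take a $\sigma$-net, in the $\ell_1$ norm, of the unit $\ell_1$ sphere on each support. Then
$$
\mathbb P[\mathcal E^c]\le N^4(3/\sigma)^4(12\sigma)^m\le6^4(12\sigma^{1/5})^m\le\tfrac14 \tag{4.3}
$$
for large $\Lambda_0$. On $\mathcal E$ we have
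$$
\|\Gamma(t)-\lambda\Gamma(s)\|\ge\sigma\min\{t-s,1\}\qquad(0\le s\le t\le N,\ 0\le\lambda\le1). \tag{4.4}
$$
Indeed, the coefficients of $z_j,\dots,z_N$ in $\Gamma(t)$ sum to the length of $[0,t]\cap[j-1,j]$. The corresponding sum for $\Gamma(t)-\lambda\Gamma(s)$ is at least the length of $[s,t]\cap[j-1,j]$. For some $j$, this is at least $\frac12\min\{t-s,1\}$.

*The field.* Let $d(y)$ be the distance from $y$ to $\Gamma([0,N])$. If $d(y)\le4\rho$, let $t(y)$ be the mean of $s\in[0,N]$ under the weight
$$
w_y(s)=(5\rho-\|y-\Gamma(s)\|)_+.
$$
The total weight is at least $\rho^2/4$.

Suppose $\mathcal E$ holds. For two such points with $\|y-y'\|\le\rho$, the union of the supports of $w_y$ and $w_{y'}$ has diameter at most $11\rho/\sigma$, by (4.4). Therefore
$$
|t(y')-t(y)|=\frac{\left|\int(s-t(y))(w_{y'}-w_y)\,ds\right|}{\int w_{y'}\,ds}\le\frac{484}{\sigma^2}\|y-y'\|,
$$
and
$$
\|y-\Gamma(t(y))\|\le4\rho+22\rho/\sigma\le\sigma/2. \tag{4.5}
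$$
Writing $d=d(y)$ and $t=t(y)$, define
$$
\Theta(y)=\begin{cases}\Gamma(t+1),&d\le\rho,\\ \Gamma(t+3-2d/\rho),&\rho\le d\le2\rho,\\ (3-d/\rho)\,\Gamma(t-1),&2\rho\le d\le3\rho,\\ 0,&d\ge3\rho.\end{cases}
$$
Let $F(y)$ be the projection of $(y-\Theta(y))/\rho$ onto the unit ball. The map $\Theta$ is locally, hence globally, $\mathcal O(\sigma^{-2})$-Lipschitz, and $\|\Theta\|\le1$. So $F$ is $\mathcal O(\sigma^{-4})$-Lipschitz and satisfies (4.1) for large $\Lambda_0$.

We claim that $\|F(y)\|=1$ unless $d\le4\rho$ and $t>N-1$. In the second and fourth cases, and in the third case with $t<1$, the point $\Theta(y)$ lies on $\Gamma([0,N])$. Hence $\|y-\Theta(y)\|\ge d\ge\rho$. In the remaining cases, (4.4) and (4.5) give $\|y-\Theta(y)\|\ge\sigma/2\ge\rho$.

*The queries.* Fix the random bits of the algorithm. Consider a simulated run in which the $k$th query $y_k$ is answered by the formulas above, using only $z_1,\dots,z_{2k}$. Then $y_k$ is independent of $z_{2k-1},\dots,z_N$.

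Apply (4.2) on a grid of mesh at most $\sigma$ in $[2k-1,N]$. The probability that $y_k$ is within $5\rho$ of $\Gamma([2k-1,N])$ is at most $(2N/\sigma)(12\sigma)^m$. By the estimate in (4.3), these probabilities sum to at most $1/4$ over $k\le q$.

With probability at least $1/2$, none of these events occurs and $\mathcal E$ holds. Each query then has either $d(y_k)>4\rho$, or its weight supported in $[0,2k-1]$. In both cases the simulated answer equals $F(y_k)$ and is a unit vector. The required distribution is that of $F$ conditioned on $\mathcal E$. ∎

### 4.2 Strongly convex functions that share one oracle

Making zeros of $g$ hard to find is not enough, because a point can be stationary while $g$ is large there. We need one oracle that is admissible for many convex functions, so that every easily found point is far from stationary for one of them.

The construction uses $J$ blocks of variables on widely separated length scales. The gradient of a convex function in a fine block can depend almost arbitrarily on the coarser blocks. We give each function a guess $a_j$ for the value of $F$ in block $j$. Its gradient is large along the guesses until the first wrong one, after which this part of the gradient is switched off. Both the large and the zero values are compatible with the oracle. Only the block with the first wrong guess is problematic, and that block has weight $1/J$.

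We first record a smooth cutoff with dimension-free bounds.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, for every $S\subseteq\mathbb R^m$ and $d>0$, some $\chi:\mathbb R^m\to[0,1]$ equals $1$ on $S$, vanishes at distance at least $d$ from $S$, and satisfies $\|\nabla\chi\|\le C_0/d$ and $\operatorname{Lip}(\nabla\chi)\le C_0/d^2$.*

*Proof.* We may assume $S\ne\emptyset$ and $d=1$. By Lasry and Lions [9], for every $\lambda>0$, a bounded $1$-Lipschitz function on a Hilbert space is uniformly within $\lambda$ of a $1$-Lipschitz function with $(1/\lambda)$-Lipschitz gradient. Apply this to $\min\{1,\operatorname{dist}(\cdot,S)\}$ with $\lambda=1/4$. Compose the result with a fixed smooth decreasing step that equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$. ∎

Normalize $\epsilon_g=1$ and fix $0<\epsilon<\epsilon_+$. Define
$$
B=\frac{\epsilon+\epsilon_+}{2},\qquad v=\frac{B}{\epsilon_+}<1,\qquad\zeta=\min\left\{\frac{B-\epsilon}{3},\frac{1-v^2}{6\sqrt{1+B^2}}\right\},
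$$
$$
\eta=\frac{\zeta}{4B},\qquad J=\left\lceil(20C_0B/\zeta)^2\right\rceil,\qquad R=\frac{2B\sqrt J}{\eta}.
$$
These constants depend only on $\epsilon$ and $\kappa_g$. Note that $B>1$ and $\gamma^2B=2v$.

Given $F$ satisfying (4.1), let $r=\Lambda^{-5}$. For $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$, write $y_j=x_j/r^j$ and set
$$
\phi_0(x)=\frac{\eta}{2\sqrt J}\sum_{j=1}^Jr^j\|y_j\|^2,\qquad g(x)=\frac1{\sqrt J}\big(\eta y_j+vF(y_j)\big)_{j=1}^J. \tag{4.6}
$$

**Lemma 4.3.** *Suppose $\Lambda$ exceeds a constant depending only on $\epsilon$ and $\kappa_g$. For every $a=(a_1,\dots,a_J)$ with $\|a_j\|\le1$, there is a function $\phi_a$ with the following properties.*

1. *It is $\mu_0$-strongly convex and $\mu_0r^{-J}$-smooth, where $\mu_0=\eta/(2r\sqrt J)$. Also, $\|\nabla\phi_a(0)\|\le\epsilon_+$.*
2. *The pair $(\phi_a,g)$ is admissible.*
3. *If $\|F(y_j)\|=1$ and $\|F(y_j)-a_j\|\le\eta$ for all $j$, then $\|\nabla\phi_a(x)\|>\epsilon$.*

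*Proof.* Let $\chi_j$ be the cutoff of Lemma 4.2 for
$$
S_j=\{y:\|y\|\le R,\ \|F(y)-a_j\|\le\eta\},\qquad d=\eta/\Lambda.
$$
Let $h_j(y)$ be $a_j^Ty$ multiplied by the cutoff for the ball $\{\|y\|\le2R\}$ with $d=R$. Then
$$
|h_j|\le3R,\qquad\|\nabla h_j\|\le4C_0,\qquad\|\nabla^2h_j\|\le5C_0/R.
$$
Second derivatives are understood almost everywhere, which suffices because all gradients here are Lipschitz. If $\chi_j(y)>0$, then $\nabla h_j(y)=a_j$ and $\|F(y)-a_j\|\le2\eta$. Define
$$
t_j=\prod_{i<j}\chi_i(y_i),\qquad\psi(x)=\frac B{\sqrt J}\sum_{j=1}^Jr^j\,t_j\,h_j(y_j),\qquad\phi_a=\phi_0+\psi.
$$
Below, $C$ denotes constants depending only on $\epsilon$ and $\kappa_g$. The first and second derivatives of $t_jh_j(y_j)$ with respect to $y$ are bounded by $C\Lambda$ and $C\Lambda^2$, respectively.

*Bounding the Hessian.* For a direction $z$, let $|z|_r^2=\sum_j\|z_j\|^2/r^j$. Then $z^T\nabla^2\phi_0z=\eta J^{-1/2}|z|_r^2$.

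Consider the second derivative of $r^jt_jh_j$ along $z$. Its $(j,j)$ block contributes at most $(5C_0/R)\|z_j\|^2/r^j$ in magnitude. Every other nonzero block $(i,k)$ has $i,k\le j$ and $i+k\le2j-1$. It contributes at most
$$
C\Lambda^2r^{j-i-k}\|z_i\|\|z_k\|\le C\Lambda^2r^{j-(i+k)/2}|z|_r^2\le C\Lambda^{-1/2}|z|_r^2.
$$
Since $5C_0B/R\le\eta/8$, for large $\Lambda$ we obtain
$$
\tfrac12\nabla^2\phi_0\preceq\nabla^2\phi_a\preceq\tfrac32\nabla^2\phi_0. \tag{4.7}
$$
The eigenvalues of $\nabla^2\phi_a$ therefore lie between $\mu_0$ and $3\mu_0r^{1-J}\le\mu_0r^{-J}$.

*Bounding the gradient.* Let
$$
f=J^{-1/2}\big(F(y_j)\big)_j,\qquad e=BJ^{-1/2}\big(t_jF(y_j)\big)_j.
$$
Block $i$ of $\nabla\psi$ equals $BJ^{-1/2}t_i\nabla h_i(y_i)$, plus terms from $j>i$ of total norm at most $C\Lambda r$.

Let $i^*$ be the first index with $\chi_{i^*}(y_{i^*})=0$, or $J+1$ if there is none. The quantity $t_i\|\nabla h_i(y_i)-F(y_i)\|$ is at most $2\eta$ for $i<i^*$, at most $5C_0$ for $i=i^*$, and zero for $i>i^*$. For large $\Lambda$ this gives
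$$
\|\nabla\psi-e\|\le2B\eta+\frac{5C_0B}{\sqrt J}+C\Lambda^{-4}\le\zeta. \tag{4.8}
$$
In particular, $\|\nabla\phi_a(0)\|\le B+\zeta\le\epsilon_+$, which completes part 1.

Let $u=\nabla\phi_a(x)$. The blocks of $\nabla\phi_0$ with $\|y_j\|<1$ form a vector of norm at most $\eta\le\zeta$. By (4.1), the remaining blocks have nonnegative inner product with $e$. Hence
$$
\|u\|\ge\|e\|-2\zeta. \tag{4.9}
$$

*Verifying the oracle condition.* For $t\in[0,1]$, the identity $\gamma^2B=2v$ gives
$$
(v-tB)^2-\kappa_g^2t^2B^2=v^2-2vBt(1-t)\le v^2.
$$
Multiplying by $\|F(y_j)\|^2/J$ with $t=t_j$ and summing, we get $\|vf-e\|^2\le v^2+\kappa_g^2\|e\|^2$. Since $g-u=vf-\nabla\psi$,
$$
\|g-u\|\le\sqrt{v^2+\kappa_g^2\|e\|^2}+\zeta\le\sqrt{1+\kappa_g^2\|e\|^2}-2\zeta\le\sqrt{1+\kappa_g^2\|u\|^2}.
$$
The second inequality holds because the two square roots differ by at least $(1-v^2)/(2\sqrt{1+B^2})\ge3\zeta$. The third follows from (4.9). This proves part 2.

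*Verifying nonstationarity.* Assume the hypothesis of part 3. If some $\|y_j\|>R$, then $\|\nabla\phi_0\|>2B$, and (4.8) gives $\|u\|>B-\zeta>\epsilon$. Otherwise $y_j\in S_j$ for all $j$. Then every $t_j$ equals $1$, so $\|e\|=B$, and (4.9) gives $\|u\|\ge B-2\zeta>\epsilon$. ∎

### 4.3 Complexity bounds between the thresholds

We can now prove the main result. Deterministic algorithms correspond to $\delta=0$, with $\log(1/0)=\infty$.

**Theorem 4.4.** *Let $0<\epsilon<\epsilon_+$. There are positive constants $c$, $n_0$ and $Q_0$, depending only on $\epsilon/\epsilon_g$ and $\kappa_g$, with the following property. Suppose $Q\ge Q_0$ and*
$$
\nu:=\min\{n,\log(1/\delta)\}\ge n_0.
$$
*Then every algorithm with failure probability at most $\delta$ on $\mathcal F$ requires at least $Q^{c\nu}$ calls to Oracle D-1.*

*Proof.* Normalize $\epsilon_g=1$ and set
$$
\Lambda=Q^{1/(5J)},\qquad m=\left\lfloor\frac{\nu}{2J\log(2/\eta)}\right\rfloor.
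$$
For large $Q_0$ and $n_0$, Lemmas 4.1 and 4.3 apply. Moreover, $mJ\le n$ and $r^{-J}=Q$.

On the remaining $n-mJ$ coordinates $x'$, add $\frac{\mu_0}2\|x'\|^2$ to $\phi_a$, and append its exact gradient to $g$. This preserves all the conclusions of Lemma 4.3. The rescaling $(\phi,g)\mapsto(\lambda\phi(\cdot/\lambda),g(\cdot/\lambda))$ with $\lambda=\mu_0/\mu$ then places the functions in $\mathcal F$.

Draw $F$ as in Lemma 4.1. Independently, draw $a_1,\dots,a_J$ independently and uniformly from the unit ball. The oracle (4.6) does not depend on $a$, so neither does the returned point.

Suppose the algorithm makes $T$ calls, where $J(T+1)\le\Lambda^{m/50}$. Simulating it and evaluating $F$ on the blocks of its output takes at most $J(T+1)$ evaluations. With probability at least $1/2$, the output therefore satisfies $\|F(y_j)\|=1$ for all $j$.

Each $a_j$ lies within $\eta$ of a given unit vector with probability at least $(\eta/2)^m$. By part 3 of Lemma 4.3, the average failure probability is at least
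$$
\tfrac12(\eta/2)^{mJ}\ge\tfrac12e^{-\nu/2}>e^{-\nu}\ge\delta.
$$
This is a contradiction. Hence $J(T+1)>Q^{m/(250J)}$, which gives the claim. ∎

The next theorem shows that this dependence on $Q$ and $n$ is correct for deterministic algorithms.

**Theorem 4.5.** *Let $\epsilon_-<\epsilon<\epsilon_+$. Some deterministic algorithm succeeds on $\mathcal F$ with at most $(1+12Q\epsilon_+/v_\epsilon)^n$ calls.*

*Proof.* All $\epsilon$-stationary points lie in $X=B(0,3\epsilon_+/\mu)$. Let $h=v_\epsilon/(2L_1)$, and query a maximal $h$-separated subset $S$ of $X$. A volume comparison gives the stated bound on $|S|$.

For $x\in X$, let $G(x)$ be the average of the answers $g(y)$, $y\in S$, with weights $(h-\|x-y\|)_+$. This map is continuous and known to the algorithm. It satisfies
$$
\|G(x)-\nabla\phi(x)\|\le\sqrt{\epsilon_g^2+\kappa_g^2\|\nabla\phi(x)\|^2}+v_\epsilon. \tag{4.10}
$$
Since $s\mapsto s-\sqrt{\epsilon_g^2+\kappa_g^2s^2}$ is strictly increasing, (2.4) shows that every zero of $G$ is $\epsilon$-stationary.

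By (4.10), the continuous map $u\mapsto u-G((\nabla\phi)^{-1}(u))$ sends $B(0,\epsilon)$ into itself. By Brouwer's theorem it has a fixed point, so $G$ has a zero. The algorithm returns one. ∎

**Discussion.** Suppose $\kappa_g=0$. Proposition 3.1 returns a point with gradient norm at most $2.01\epsilon_g$ in $\mathcal O(Q\log Q)$ calls on $\mathcal F$. Guaranteeing $1.99\epsilon_g$ takes $Q^{\Theta(n)}$ calls. Yet gradient descent passes through a point with gradient norm at most $1.01\epsilon_g$ within $\mathcal O(Q)$ iterations.

The lower bound also tolerates some information of other orders. By (4.7), the Hessian is known everywhere to within $50\%$ relative error. In addition, $|\phi_a-\phi_0|\le C\epsilon_g^2/\mu$ after rescaling. A zeroth-order oracle with an error of this size can report $\phi_0$ and reveal nothing.

### 4.4 A randomized algorithm with dimension-free complexity

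For fixed $\delta>0$, the bound in Theorem 4.4 stops growing with $n$. We show that the true complexity does too. Let $\epsilon_-<\epsilon<\epsilon_+$ and $\delta\in(0,1)$, and set
$$
R=\frac{2\epsilon_+}{\mu},\qquad h=\frac{\gamma(\epsilon-\epsilon_-)}{6L_1}\le R.
$$

> **Algorithm 2: Subspace expansion with randomized output**
>
> **Inputs:** number of levels $K$, initial subspace $V_0=\{0\}$.
>
> 1. For $k=0,\dots,K-1$:
>    - Query a maximal $h$-separated subset $S_k$ of $V_k\cap B(0,R)$.
>    - Set $V_{k+1}=V_k+\operatorname{span}\{g(y):y\in S_k\}$.
> 2. Choose a distribution on $\bigcup_kS_k$ that minimizes the largest failure probability over all $\phi\in\mathcal F$ satisfying (2.1) at the queried points.
> 3. Return a sample from this distribution.

For a finitely supported probability distribution $\pi$ on $\mathcal F$, define the set of reweightings
$$
\mathcal W=\{w:0\le w\le1/\delta,\ \mathbb E_\pi w=1\},\qquad\phi_w=\mathbb E_\pi[w\phi].
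$$
Each $\phi_w$ belongs to $\mathcal F$, so its minimizer over any subspace has norm at most $R$.

The next lemma finds one level at which enlarging the subspace hardly matters for any reweighting. Its pigeonhole step is of the kind used in regularity lemmas [11].

**Lemma 4.6.** *There is an integer $K$, depending only on $Q$, $R/h$ and $\delta$, with the following property. For every $\pi$ and every chain of subspaces $V_0\subseteq\dots\subseteq V_K$, some $k<K$ satisfies*
$$
\operatorname{dist}\Big(\arg\min_{V_{k+1}}\phi_w,\ V_k\Big)\le h\qquad\text{for all }w\in\mathcal W.
$$

*Proof.* Let $\eta=\mu h/4$ and $G=4L_1R$. All gradients of functions in $\mathcal F$ have norm at most $G$ on $B(0,3R)$.

*Covering the gradients.* Fix $x\in B(0,3R)$. The matrix $\Sigma=\mathbb E_\pi[\nabla\phi(x)\nabla\phi(x)^T]$ has trace at most $G^2$. So at most $D=\lceil4G^2/(\delta\eta^2)\rceil$ of its eigenvalues exceed $\delta\eta^2/4$.

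Since $\mathbb E_\pi w^2\le1/\delta$, we have $(z^T\nabla\phi_w(x))^2\le z^T\Sigma z/\delta$ for every $z$. Each $\nabla\phi_w(x)$ is therefore within $\eta/2$ of the span of the corresponding eigenvectors. It follows that there is a set $Z(x)\subseteq B(0,G)$ of size at most
$$
M=\lceil(1+4G/\eta)^D\rceil
$$
that approximates all these gradients to within $\eta$.

*Selecting the level.* Let $T=\lceil Q\log(2R/h)\rceil$, $I=\lceil M^TG^2/\eta^2\rceil$ and $K=I^T$. Write $P_k$ for the orthogonal projection onto $V_k$. We construct nested intervals $[a_t,b_t]$ of length $I^{T-t}$, and sets $X_t\subseteq V_{a_t}\cap B(0,3R)$ with $|X_t|\le M^t$. Start with $[a_0,b_0]=[0,K]$ and $X_0=\{0\}$.

Given stage $t<T$, divide $[a_t,b_t]$ into $I$ equal subintervals. The associated projections $P_b-P_a$ are mutually orthogonal. One subinterval $[a_{t+1},b_{t+1}]$ therefore satisfies
$$
\sum_{x\in X_t}\sum_{z\in Z(x)}\|(P_{b_{t+1}}-P_{a_{t+1}})z\|^2\le\frac{M^TG^2}{I}\le\eta^2. \tag{4.11}
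$$
Set
$$
X_{t+1}=\{x-P_{a_{t+1}}z/L_1:\ x\in X_t,\ z\in Z(x)\}\cap B(0,3R).
$$
The final interval is $[k,k+1]$ for some $k<K$.

*Following gradient descent.* Fix $w$, and let $x(w)$ minimize $\phi_w$ on $V_{k+1}$. Starting from $x_0=0$, choose $z_t\in Z(x_t)$ within $\eta$ of $\nabla\phi_w(x_t)$, and let $x_{t+1}=x_t-P_{a_{t+1}}z_t/L_1$. Since $a_{t+1}\le k+1\le b_{t+1}$, (4.11) gives
$$
\|P_{a_{t+1}}z_t-P_{k+1}\nabla\phi_w(x_t)\|\le2\eta.
$$
An exact gradient step on $V_{k+1}$ contracts the distance to $x(w)$ by the factor $1-1/Q$. By induction,
$$
\|x_t-x(w)\|\le(1-1/Q)^tR+2\eta/\mu\le2R,
$$
so $\|x_t\|\le3R$ and $x_t\in X_t$ at every stage. Finally, $x_T\in V_k$ and $\|x_T-x(w)\|\le h$. ∎

**Theorem 4.7.** *With $K$ from Lemma 4.6, Algorithm 2 has failure probability at most $\delta$ on $\mathcal F$. Its number of calls is bounded in terms of $Q$, $\epsilon/\epsilon_g$, $\kappa_g$ and $\delta$, independently of $n$.*

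*Proof.* The bound on the calls follows from $|S_k|\le(1+2R/h)^{\dim V_k}$ and $\dim V_{k+1}\le\dim V_k+|S_k|$.

Each function compatible with the answers determines the set of queried points at which it is not $\epsilon$-stationary. There are finitely many such sets, so step 2 solves a finite zero-sum game. By the minimax theorem, it suffices to take any finitely supported $\pi$ on compatible functions and find a queried point $y$ with $\pi[\|\nabla\phi(y)\|>\epsilon]\le\delta$.

Take $k$ from Lemma 4.6, and let $x(w)$ minimize $\phi_w$ on $V_{k+1}$. By strong convexity, $x(w)$ is continuous in $w$. Define
$$
N_w(x)=\big(\mathbb E_\pi[w\|\nabla\phi(x)\|^2]\big)^{1/2}.
$$
This function is $L_1$-Lipschitz in $x$, and its square is linear in $w$. Apply Kakutani's theorem to $w\mapsto\arg\max_{w'\in\mathcal W}N_{w'}(x(w))$. We obtain $w$ such that, with $x=x(w)$,
$$
N_{w'}(x)\le N_w(x)\qquad\text{for all }w'\in\mathcal W.
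$$

By Lemma 4.6, some $y\in S_k$ satisfies $\|y-x\|\le2h$. The vector $g(y)$ lies in $V_{k+1}$ and is thus orthogonal to $\nabla\phi_w(x)$. Hence $\nabla\phi_w(y)^Tg(y)\le2L_1h\|g(y)\|$. Averaging (2.2) at $y$ with the weights $w$ gives
$$
\gamma^2N_w(y)^2\le\epsilon_g^2+4L_1h\|g(y)\|-\|g(y)\|^2\le\epsilon_g^2+4L_1^2h^2.
$$
Therefore, for every $w'\in\mathcal W$,
$$
N_{w'}(y)\le N_w(x)+2L_1h\le N_w(y)+4L_1h\le\epsilon_-+\frac{6L_1h}{\gamma}=\epsilon.
$$
If the event $\{\|\nabla\phi(y)\|>\epsilon\}$ had probability at least $\delta$, its normalized indicator would belong to $\mathcal W$ and violate this inequality. ∎

### 4.5 Connections with other lower bounds

Fixed point problems have been used to prove query lower bounds for min-max optimization [4] and for constrained nonsmooth nonconvex optimization [6]. An exponential cost of determinism is also known for Goldstein stationarity [8]. In those results the objective lacks convexity. In Theorem 4.4 the objective is smooth, strongly convex and unconstrained, and the difficulty comes entirely from the gradient error. The step that makes this possible, and that reaches the exact constant $\epsilon_+$, is Lemma 4.3.

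For randomized algorithms, a large gap remains between Theorems 4.4 and 4.7. We do not know whether $Q^{\mathcal O(\log(1/\delta))}$ calls suffice.

## Appendix A. Summary Table

The table gives the cost of returning an $\epsilon$-stationary point with Oracle D-1. Constants depend on $\epsilon/\epsilon_g$ and $\kappa_g$. The lower bounds hold under the size conditions of Theorems 3.3 and 4.4.

| Accuracy | Algorithm | General smooth functions | Strongly convex class $\mathcal F$ |
|---|---|---|---|
| $\epsilon>\epsilon_+$ | Deterministic | $\mathcal O(1+L_1\Delta/\epsilon^2)$ | $\mathcal O(Q\log(2Q))$ |
| $\epsilon_-<\epsilon<\epsilon_+$ | Deterministic | Impossible | $Q^{\Theta(n)}$ |
| $\epsilon_-<\epsilon<\epsilon_+$ | Failure probability $\delta>0$ | Possible if $1-\delta<p(\epsilon)$; impossible if $1-\delta>p(\epsilon)$ | Bounded independently of $n$; at least $Q^{\Omega(\min\{n,\log(1/\delta)\})}$ |
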